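# Domain Aiming Control with Bounded Inputs: Sharp Residence Time Estimates for Linear Systems and the Critical Amplitude for Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain aiming problem is to bring a stochastic system to a target domain within time $T$ with probability at least $p$. We study it when the input is bounded by $M$ and the target is the ball of radius $\delta$ about the origin of the state space. For every controllable time-invariant linear system with additive, possibly degenerate noise, we give a condition that is necessary and sufficient up to a constant factor. It holds for initial states in the unit ball, $T\le1$, $\delta\le1/2$ and large $M$, and it compares $T$ with an explicit integral determined by the Kalman subspaces of the input and of the noise. As a consequence, the least amplitude needed for aiming is found up to constants, including logarithmic factors. For smooth control-affine systems with bounded coefficients, uniformly elliptic noise and bracket-generating control fields, we determine the critical exponent of the amplitude as $\delta\to0$.

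## 1. Introduction

Let $W$ be a standard $m$-dimensional Brownian motion on a complete probability space, with augmented filtration $\{\mathcal F_t\}$. A *control* is a progressively measurable $\mathbb R^l$-valued process $u$. It has *amplitude* $M$ if $|u(t)|\le M$ at all times. A *Lipschitz feedback* is a control $u(t)=\psi(t,X(t))$ with $\psi$ bounded, Borel, and Lipschitz in the state uniformly in $t$. The letters $c,K$ denote positive constants that may change from line to line. They depend only on the system unless otherwise stated. We write $f\asymp g$ for $cg\le f\le Kg$, and $\wedge,\vee$ for minimum and maximum.

Our main object is the system
$$dX(t)=(AX(t)+Bu(t))\,dt+C\,dW_t,\qquad X(0)=x\in\mathbb R^n, \tag{1.1}$$
where $(A,B)$ is controllable and $C\ne0$ is arbitrary. Its *residence time* outside the target ball is
$$\tau_\delta=\inf\{t\ge0:|X(t)|\le\delta\}.$$

Yin, Ding and Khoo [17] introduced domain aiming control, whose goal is $\mathbb P(\tau_\delta\le T)\ge p$. They gave Lyapunov-type sufficient conditions, and treated (1.1) for invertible $B$ by a linear feedback with large gain. They closed by asking for necessary and sufficient conditions, and for results on control-affine systems.

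If the input is unrestricted, any controllable linear system can be aimed, simply by steering before the noise accumulates. The substance of the problem is therefore how much input is needed. Two features make this difficult. The noise may enter directions that the input reaches only after several integrations. Moreover, the controller may hit the target at any time up to $T$, so it can wait for favorable noise and try repeatedly on several time scales.

We define an explicit time $G=G(M,\delta)$ in (2.2). Theorem 4.1 states that, for $T\le1$, $\delta\le1/2$ and large $M$, aiming from all of the unit ball is possible if $T\ge K_pG$ and impossible if $T<c_pG$. Sufficiency is achieved by a Lipschitz feedback, which may depend on the initial state. Necessity holds against all controls. Theorem 4.2 then gives the least amplitude up to constants. For instance, it is of order $\delta^{-5/24}$ for a chain of three states that is controlled at one end and disturbed at the other. Theorem 4.3 finds the exponent for nonlinear systems with bounded smooth coefficients, bracket-generating control fields and uniformly elliptic noise.

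The aiming problems of Meerkov and Runolfsson [12] concern staying inside a domain under small noise. Qualitative controllability of linear stochastic systems was studied by Zabczyk [18], and Lü and Wang [11] recently classified it for multiplicative noise. Neither imposes an amplitude bound. Kordabad, Majumdar and Soudjani [9] characterize almost sure reachability for uncontrolled diffusions. Barbu and Tubaro [2] obtain a one-sided estimate for relay controls when the noise vanishes at the target.

The closest sharp results concern special cases of our estimates. For $dX=u\,dt+dW$, the comparison argument of Ikeda and Watanabe [7] shows that the radial control is optimal, which reduces that case to one dimension. Beneš [4] solved the predicted miss problem at a fixed time. Baños and Krühner [1] found optimal density bounds for Brownian motion with bounded adapted drift, and Krühner and Xu [10] found an optimal occupation bound in one dimension. We know of no earlier two-sided hitting estimate for a general triple $(A,B,C)$.

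Our proofs use the classical comparison of a hitting probability with a ratio of expected occupation times. The main work is to determine the optimal occupation time up to constants. The scaling in Lemma 2.1 is standard; see Seidman [13]. Lemma 2.2 is in the spirit of the dynamic covers of Wonham and Morse [16] and the almost invariant subspaces of Willems [15].

Section 2 contains the algebraic preparation. Section 3 estimates occupation and residence times. Section 4 treats domain aiming, first for linear and then for nonlinear systems, and Section 5 concludes.

## 2. Control and noise indices

Put $R_0=N_0=\{0\}$ and
$$R_j=\operatorname{Im}[B,AB,\dots,A^{j-1}B],\qquad N_j=\operatorname{Im}[C,AC,\dots,A^{j-1}C].$$
Any two flags of subspaces have a common adapted basis. Hence there are a basis $e_1,\dots,e_n$ and indices $a_i\in\{0,\dots,n-1,\infty\}$, $b_i\in\{0,\dots,n-1\}$ such that
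$$N_j=\operatorname{span}\{e_i:a_i<j\},\qquad R_j=\operatorname{span}\{e_i:b_i<j\}.$$
Coordinates $x_i$ refer to this basis. The pairs $(a_i,b_i)$ are determined by ranks, since
$$\#\{i:a_i\ge j,\ b_i\ge k\}=n-\dim(N_j+R_k).$$

In a short time $t$, the noise moves coordinate $i$ by about $t^{a_i+1/2}$, while the input can move it by about $Mt^{b_i+1}$. The noise prevails at small times exactly when $a_i\le b_i$.

**Definition 2.1.** Let $M\ge1$ and $\delta>0$. The set of *exposed* indices is $I=\{i:a_i\le b_i\}$. For $i\in I$ and integers $k\ge0$, put
$$\nu_i=a_i+\tfrac12,\quad k_i=b_i-a_i,\quad \gamma_i=\frac{2a_i+1}{2k_i+1},\quad h_k=M^{-1/(k+1/2)}.$$
Let $\mu=\min\{j:R_j=\mathbb R^n\}$ and $\theta=M^{-1/\mu}$. Define
$$\pi(t)=\prod_{i\in I}\Big(1\wedge\frac{\delta}{(t\wedge h_{k_i})^{\nu_i}}\Big), \tag{2.1}$$
$$G=\frac1{\pi(1)}\int_0^\theta\pi(t)\,dt=\int_0^{\theta}\prod_{i\in I}\Big(1\vee\frac{M^{-\gamma_i}}{\delta\vee t^{\nu_i}}\Big)dt. \tag{2.2}$$

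The function $\pi$ is nonincreasing. It is constant on $[\theta,\infty)$ because $h_{k_i}\le\theta$, and $G\ge\theta$. Multiplying $M$ or $\delta$ by a fixed constant changes $\pi$, $\theta$ and $G$ by bounded factors. We use this fact without further comment.

We also need the boxes
$$\mathcal C(h)=\{x:|x_i|\le Mh^{b_i+1}\ \forall i\},\qquad \mathcal B(h)=\{x:|x_i|\le\delta\vee h^{a_i+1/2}\vee Mh^{b_i+1}\ \forall i\},$$
with the convention $h^\infty=0$.

**Lemma 2.1.** *Let $0<h\le1$.*

*(i) If the columns of a fixed matrix $D$ lie in $R_k$, then the $i$-th row of $e^{As}D$ is $O(s^{(b_i-k+1)\vee0})$ on $[0,1]$.*

*(ii) For $\dot x=Ax+Bu$, a trajectory with $|u|\le M$ that starts in $\mathcal C(h)$ stays in $K\mathcal C(h)$ up to time $h$. Every $x\in\mathcal C(h)$ can be steered to $0$ at time $h$ by an input that is linear in $x$ and has amplitude $KM$.*

*(iii) On the coordinates with $a_i<\infty$,*
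$$\int_h^{2h}e^{As}CC^Te^{A^Ts}ds\ge c\,\operatorname{diag}(h^{2a_i+1}).$$
*If $|x_i|\le h^{a_i+1/2}$ for all $i$, then $x=\int_0^he^{-As}Cv(s)\,ds$ with $v$ linear in $x$ and $\|v\|_{L^2}\le K$.*

**Proof.** Part (i) follows from $\operatorname{Im}A^jD\subset R_{j+k}$.

Let $\Delta=\operatorname{diag}(h^{b_i})$. Substituting $x=h\Delta y$ and measuring time in units of $h$ turns $(A,B)$ into $(A_h,B)$, where $A_h=h\Delta^{-1}A\Delta$. Since $A_{ij}=0$ for $b_i>b_j+1$, the matrix $A_h$ extends continuously to $h=0$. The limit pair is controllable, because $A_0^jB$ maps onto $\operatorname{span}\{e_i:b_i=j\}$.

Thus the Gramians of $(A_h,B)$ over any fixed interval are bounded and uniformly positive definite for $h\in[0,1]$. Boundedness of $A_h$ and the formula for the minimum energy input give (ii). The same argument for $(A,C)$ on the invariant subspace $N_n$ gives (iii). $\Box$

The next lemma splits the noise into two parts. One enters through $R_k$. The other can be confined to a subspace of dimension $|I_k|$, where
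$$I_k=\{i\in I:k_i\ge k\}.$$

**Lemma 2.2.** *For each $k\in\{0,\dots,n\}$ there are analytic matrix functions $\Phi,V$ such that*
$$\Phi'=A\Phi+BV,\qquad \operatorname{Im}(C-\Phi(0))\subset R_k,\qquad \Phi(t)=\sum_{i\in I_k}z_i\varphi_i(t).$$
*Here $z_i\in N_{a_i+1}+R_{a_i+k}$ are constant vectors, and the row vectors $\varphi_i$ satisfy $|\varphi_i(t)|\le Kt^{a_i}$ on $[0,1]$.*

**Proof.** The subspaces $L_j=\{f\in\mathbb R^m:A^jCf\in N_j+R_{j+k}\}$ increase to $L_n=\mathbb R^m$. The map $A^jC$ identifies $\mathbb R^m/L_j$ with $(N_{j+1}+R_{j+k})/(N_j+R_{j+k})$. Therefore
$$\operatorname{codim}L_j=\#\{i\in I_k:a_i=j\}. \tag{2.3}$$
Choose a basis $F=[f_1,\dots,f_m]$ adapted to $(L_j)$, and let $\ell_r=\min\{j:f_r\in L_j\}$. By (2.3) we may identify $I_k$ with the set of pairs $i=(r,a)$, $0\le a<\ell_r$, in such a way that $a_i=a$.

By the definition of $L_{\ell_r}$, there are polynomial vectors $p_r(s)=\sum_jp_{rj}s^j$ and $q_r(s)=\sum_jq_{rj}s^j$ with
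$$\sum_jA^j(Cp_{rj}-Bq_{rj})=0,$$
where $p_r$ has leading term $f_rs^{\ell_r}$ and $\deg q_r<\ell_r+k$. Let $P,Q$ have these columns. Since $sI_n-A$ divides $s^jI_n-A^j$, we get
$$CP-BQ=(s-A)Z$$
for a polynomial matrix $Z$, where $s-A$ abbreviates $s$ times the identity minus $A$. As $s\to\infty$,
$$P^{-1}=\operatorname{diag}(s^{-\ell_r})\big(F^{-1}+O(1/s)\big),\qquad QP^{-1}=O(s^{k-1}).$$

Write $ZP^{-1}=Z_0+\hat\Phi$ and $QP^{-1}=Q_0-\hat V$, with $Z_0,Q_0$ polynomial and $\hat\Phi,\hat V$ strictly proper. Then $\deg Q_0<k$ and
$$(s-A)\hat\Phi-B\hat V=C-BQ_0-(s-A)Z_0.$$
The left side is bounded at infinity and the right side is a polynomial, so both equal a constant matrix $C'$. The inverse Laplace transforms therefore satisfy $\Phi'=A\Phi+BV$ and $\Phi(0)=C'$. The substitution $\sum s^jY_j\mapsto\sum A^jY_j$ annihilates $(s-A)Z_0$. Applied to the right side, it gives $\operatorname{Im}(C-C')\subset R_k$.

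The matrix $\hat\Phi P=Z-Z_0P$ is polynomial, and its $r$-th column has degree less than $\ell_r$. Write that column as $\sum_{a<\ell_r}z_{r,a}s^{\ell_r-1-a}$. Multiplying by $P^{-1}$ and inverting the transform gives
$$\Phi=\sum_{r,a}z_{r,a}\varphi_{r,a},\qquad \varphi_{r,a}(t)=\frac{t^a}{a!}\,(r\text{-th row of }F^{-1})+O(t^{a+1}).$$
Consequently $\Phi^{(a)}(0)f_r$ equals $z_{r,a}$ plus a combination of vectors $z_{r',a'}$ with $a'<a$. The differential equation shows that $\operatorname{Im}\Phi^{(a)}(0)\subset N_{a+1}+R_{a+k}$. Induction on $a$ places $z_{r,a}$ in this subspace. $\Box$

## 3. Occupation of the target domain and residence time

We begin with a bound that no control can improve.

**Theorem 3.1.** *For every initial state, every control of amplitude $M$ and every $t\in(0,1]$,*
$$\mathbb P(|X(t)|\le\delta)\le K\pi(t).$$
*The same bound holds for $X(\sigma+t)$ conditionally on $\mathcal F_\sigma$, for any finite stopping time $\sigma$.*

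**Proof.** We keep only the coordinates in $I$. Let $s_j=2^{-j}t$. For $j\ge1$, let $\xi_j$ and $\eta_j$ be the contributions to $X(t)$ of the noise and of the input during $[t-2s_j,t-s_j]$. Then
$$S_j=e^{At}x+\sum_{r\le j}(\xi_r+\eta_r)$$
converges to $X(t)$ in probability, and $\xi_j$ is independent of $S_{j-1}$.

By Lemma 2.1(i), $|\eta_{j,i}|\le d_{j,i}:=KMs_j^{b_i+1}$. By Lemma 2.1(iii), $\xi_j$ has the law of a sum $\xi_j'+\xi_j''$ of independent centered Gaussian vectors, where $\xi_j'$ has independent coordinates with standard deviations $\sigma_{j,i}=cs_j^{\nu_i}$. We take these auxiliary vectors independent for different $j$.

Fix a large integer $J$. Let $f_{J,i}$ be the indicator of $[-K\delta,K\delta]$, where $K$ is chosen so that $|x|\le\delta$ implies $|x_i|\le K\delta/2$. Define backwards
$$f_{j-1,i}(z)=\mathbb E\sup_{|e|\le d_{j,i}}f_{j,i}(z+\xi'_{j,i}+e),\qquad F_j(z)=\mathbb E\prod_{i\in I}f_{j,i}\Big(z_i+\sum_{r=j+1}^J\xi''_{r,i}\Big).$$
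Moving the supremum inside the expectation and the product gives
$$\mathbb E\sup_{|e_i|\le d_{j,i}}F_j(z+\xi_j+e)\le F_{j-1}(z).$$
Hence $\mathbb EF_j(S_j)\le\mathbb EF_{j-1}(S_{j-1})$, and so
$$\mathbb P(|X(t)|\le\delta)\le\prod_{i\in I}\|f_{0,i}\|_\infty+o(1)\qquad(J\to\infty). \tag{3.1}$$

Fix $i$ and omit it from the notation. Each $f_j$ is even and nonincreasing on $[0,\infty)$, since both the supremum and the Gaussian convolution preserve this property. Therefore
$$\|f_{j-1}\|_1=\|f_j\|_1+2d_j\|f_j\|_\infty,\qquad \|f_{j-1}\|_\infty\le\|f_j\|_\infty\wedge\frac{\|f_{j-1}\|_1}{\sigma_j}.$$
For large $J$ we have $\|f_{J-1}\|_1\le K\delta$. For $j<J$ we get
$$\|f_{j-1}\|_1\le\Big(1+\frac{2d_j}{\sigma_{j+1}}\Big)\|f_j\|_1\le\Big(1+K\big(s_j/h_k\big)^{k+1/2}\Big)\|f_j\|_1.$$
Let $j_0$ be the first $j\ge1$ with $s_j\le h_k$. The factors with $j\ge j_0$ have a bounded product, and $s_{j_0}\ge(t\wedge h_k)/2$. It follows that
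$$\|f_0\|_\infty\le\|f_{j_0-1}\|_\infty\le1\wedge\frac{K\delta}{(t\wedge h_k)^\nu}.$$
Inserting this in (3.1) proves the bound. The argument applies unchanged after conditioning on $\mathcal F_\sigma$. $\Box$

We now show that this bound is attained on average in time. The first lemma lets us move the initial state.

**Lemma 3.1.** *Let $L\ge1$ and $0<h\le1$. Let $X^0$ start at $0$ under a control $u^0$ of amplitude $LM$. For every $x\in L\mathcal B(h)$ there is a control of amplitude $K_LM$, measurable in $x$, whose trajectory from $x$ satisfies*
$$\mathbb E\int_{h/2}^h\mathbf 1\{|X|\le K_L\delta\}\,dt\ge c_L\,\mathbb E\int_{h/2}^h\mathbf 1\{|X^0|\le L\delta\}\,dt.$$

**Proof.** Split $x=x^{(1)}+x^{(2)}+x^{(3)}$ coordinatewise, with coordinates bounded by $L\delta$, $Lh^{a_i+1/2}$ and $LMh^{b_i+1}$ respectively. By Lemma 2.1, an input of amplitude $K_LM$ steers $x^{(3)}$ to zero at time $h/2$. Also $x^{(2)}=\int e^{-As}Cv\,ds$ with $v$ supported in $[0,h/2]$ and $\|v\|_{L^2}\le K_L$. Put $\phi(t)=\int_0^tv$.

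Regard $u^0$, $X^0$ and $\Psi=\int_{h/2}^h\mathbf 1\{|X^0|\le L\delta\}dt$ as functionals of $W$. For $\epsilon=\pm1$, add the control $\epsilon u^0[\epsilon(W+\phi)]$ to the steering input. For $t\ge h/2$ the resulting state is
$$X(t)=\epsilon X^0[\epsilon(W+\phi)](t)+e^{At}x^{(1)}.$$
By symmetry of $W$ and the Cameron–Martin formula,
$$\frac12\sum_{\epsilon=\pm1}\mathbb E\Psi[\epsilon(W+\phi)]=e^{-\|v\|^2/2}\,\mathbb E\Big(\Psi\cosh\int v\cdot dW\Big)\ge c_L\mathbb E\Psi.$$
It remains to choose the better sign. $\Box$

A *slab* is an event $\{|g|\le r\}$, where $g$ is the Wiener integral of a deterministic function. Šidák's inequality [14] gives
$$\mathbb P(E\cap S)\ge\mathbb P(E)\,\mathbb P(S) \tag{3.2}$$
when $S$ is a slab and $E$ is a finite intersection of slabs. By passing to the limit, $E$ may be a countable intersection.

The next lemma constructs a bounded regulator whose success is guaranteed by slabs. By (3.2), its success will then be compatible with other slab events, however rare those are.

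**Lemma 3.2.** *Let $1\le k\le n$ and $h=h_{k-1}/20$, and let $D$ be a fixed matrix with columns in $R_k$. The system*
$$dY=(AY+Bu)\,dt+D\,dW,\qquad Y(0)=0,$$
*has a control of amplitude $KM$ with the following property. For each $t\in h\mathbb N\cap(0,1]$, there are finitely many slabs whose probabilities have product at least $c$ and on whose intersection $Y(t)\in\mathcal C(h)$.*

**Proof.** The control runs in cycles, starting at $r_0=0$. At time $r_j$, let $L_j$ be the least positive integer with $L_jh\le1$ and $Y(r_j)\in\mathcal C(L_jh)$. Apply the input of Lemma 2.1(ii) that would steer $Y(r_j)$ to zero at time $r_{j+1}=r_j+L_jh$. If no such integer exists, use zero input from then on. After a completed cycle,
$$Y(r_{j+1})=Z(r_j,r_{j+1}),\qquad Z(r,r'):=\int_r^{r'}e^{A(r'-s)}D\,dW_s.$$

Put $\ell(d)=1\vee\lfloor d/4\rfloor$, so that $\ell(d)\ge d/8$. Consider the conditions
$$Z(t-dh,\,t-d'h)\in\mathcal C(\ell(d)h)\qquad\text{for all integers }0\le d'<d\le t/h. \tag{3.3}$$
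For each $d$ these amount to $nd$ slabs. Since $Mh^{k-1/2}$ is a constant, Lemma 2.1(i) bounds the standard deviation of the $i$-th coordinate by
$$K(dh)^{b_i-k+3/2}\le Kd^{-1/2}M(dh)^{b_i+1}.$$
The product of the slab probabilities is thus at least
$$\prod_{d\ge1}\mathbb P\big(|\mathcal N(0,1)|\le c\sqrt d\big)^{nd}>0.$$

Assume (3.3) and put $d_j=(t-r_j)/h$. We claim that $L_j\le1\vee(d_j/2)$ as long as $d_j\ge1$. This is true for $j=0$, since $L_0=1$. If it holds for $j$ and $d_j\ge2$, then $d_{j+1}\ge d_j/2\ge1$, and (3.3) gives
$$L_{j+1}\le\ell(d_j)\le1\vee(d_{j+1}/2).$$
Hence $d_j$ decreases to $1$, and that cycle has length $h$. Thus $Y(t)=Z(t-h,t)\in\mathcal C(h)$. $\Box$

Divide $(0,1]$ into the ranges
$$H_0=(0,h_0],\qquad H_k=(h_{k-1},h_k]\quad(0<k<n),\qquad H_n=(h_{n-1},1].$$

**Theorem 3.2.** *For each $k\in\{0,\dots,n\}$ there is a control of amplitude $KM$ whose trajectory from $0$ satisfies*
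$$\mathbb E\int_{h/2}^h\mathbf 1\{|X(t)|\le K\delta\}\,dt\ge c\,h\,\pi(h)\qquad\text{for all }h\in H_k. \tag{3.4}$$

**Proof.** Take $\Phi,V$ from Lemma 2.2 and set
$$X'(t)=\int_0^t\Phi(t-s)\,dW_s=\sum_{i\in I_k}z_i\zeta_i(t),\qquad u'(t)=\int_0^tV(t-s)\,dW_s.$$
Here $\zeta_i(t)=\int_0^t\varphi_i(t-s)dW_s$ has standard deviation at most $Kt^{\nu_i}$, and
$$dX'=(AX'+Bu')\,dt+\Phi(0)\,dW.$$
The process $u'$ is continuous. For a suitable $K$, the event $E$ that all its components stay in $[-K,K]$ during $[0,1]$ has probability at least $1/2$. This event is a countable intersection of slabs. Let $\bar u'$ be $u'$ with its components truncated to $[-K,K]$.

For $k=0$ we have $\Phi(0)=C$, and we use the control $\bar u'$. Then $X=X'$ on $E$. For $t\le h_0$, inequality (3.2) gives
$$\mathbb P\big(E,\ |\zeta_i(t)|\le\delta\ \forall i\in I\big)\ge c\prod_{i\in I}(1\wedge\delta t^{-\nu_i})=c\,\pi(t),$$
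which proves (3.4).

Now let $k\ge1$, and assume the theorem for smaller indices. Put $h'=h_{k-1}/20$. Let $u''$ and $Y$ be given by Lemma 3.2 with $D=C-\Phi(0)$. Let $\bar X$ be the trajectory of (1.1) from $0$ under $\bar u=\bar u'+u''$. Then $\bar X=X'+Y$ on $E$.

We have $(\delta\vee h'^{\nu_i})z_i\in K\mathcal B(h')$. Indeed, if the $j$-th coordinate of $z_i$ is nonzero, then either $a_j\le a_i$ or $b_j+1\le a_i+k$. In the first case $h'^{\nu_i}\le h'^{a_j+1/2}$. In the second case $h'^{\nu_i}\le KMh'^{a_i+k}\le KMh'^{b_j+1}$.

Let $h\in H_k$ and $t\in h'\mathbb N\cap(0,h]$. Intersect $E$ with the slabs of Lemma 3.2 and the slabs $|\zeta_i(t)|\le\delta\vee h'^{\nu_i}$. By (3.2), there is a constant $L$ such that
$$\mathbb P\big(\bar X(t)\in L\mathcal B(h')\big)\ge c\prod_{i\in I_k}\frac{\delta\vee h'^{\nu_i}}{\delta\vee h^{\nu_i}}\ge c\,\frac{\pi(h)}{\pi(h')}. \tag{3.5}$$
The last step uses $h\le h_{k_i}$ for $i\in I_k$, and the monotonicity of the other factors of $\pi$.

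We modify $\bar u$ on each interval $[t,t+2h']\subset[0,1]$ with $t\in2h'\mathbb N$ and $\bar X(t)\in L\mathcal B(h')$.

- On the first half, use the control supplied by the induction hypothesis and Lemma 3.1 at scale $h'$. The conditional expected time spent in $\{|x|\le K\delta\}$ is at least $ch'\pi(h')$.
- At time $t+h'$, the difference $X-\bar X$ lies in $K\mathcal C(h')$, because it was produced by inputs alone. On the second half, use $\bar u$ plus the input that steers this difference to zero.

The modified control has amplitude $KM$, and $X=\bar X$ at all multiples of $2h'$. Since $h\ge20h'$, at least $ch/h'$ of the intervals $[t,t+2h']$ lie in $[h/2,h]$. By (3.5), their total contribution is at least
$$c\,\frac h{h'}\cdot\frac{\pi(h)}{\pi(h')}\cdot h'\pi(h')=c\,h\,\pi(h).$$
The induction has only $n$ steps, so the constants do not depend on $M$ or $\delta$. $\Box$

The controls constructed so far have memory. It can be removed by a smoothed version of Gyöngy's Markovian projection [6].

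**Lemma 3.3.** *Let $T\le1$ and $\epsilon>0$. Suppose that a control of amplitude $M$ gives $\mathbb P(\tau_\delta\le T)=p$ from the initial state $x$. Then a Lipschitz feedback of amplitude $M$ gives $\mathbb P(\tau_{4\delta}\le T)\ge p-3\epsilon$ from $x$.*

**Proof.** Choose a grid $0=t_0<\dots<t_N=T$, and let $\sigma$ be the first $t_j$, $j\ge1$, with $|X(t_j)|\le2\delta$. By continuity of paths, a fine enough grid gives $\mathbb P(\sigma\le T)\ge p-\epsilon$.

On an extension of the probability space, take an independent vector $\zeta$ with density proportional to $e^{-\lambda|z|}$. Choose $\lambda$ so large that $\sup_{t\le1}|e^{At}\zeta|\le\delta$ with probability at least $1-\epsilon$. Let $g_t$ be the density of $e^{At}\zeta$, and put $\tilde X(t)=X(t)+e^{At}\zeta$. For $t\in[t_{j-1},t_j)$ define
$$\psi(t,y)=\frac{\mathbb E[u(t)g_t(y-X(t));\ \sigma\ge t_j]}{\mathbb E[g_t(y-X(t));\ \sigma\ge t_j]},$$
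with $\psi=0$ if $\mathbb P(\sigma\ge t_j)=0$. Then $|\psi|\le M$. Moreover $\psi$ is uniformly Lipschitz in $y$, because $\log g_t$ is.

We use the mimicking theorem [5, Corollary 3.7]. It states that an Itô process with integrable drift and covariance has the same one-time laws as some weak solution of the equation whose drift and covariance are their conditional expectations given the current state. Apply it to $\tilde X$ on $[t_{j-1},t_j]$, conditioned on the event $\{\sigma\ge t_j\}\in\mathcal F_{t_{j-1}}$. The resulting equation is (1.1) with feedback $\psi$, and its solutions are unique in law.

Start this closed loop at $x+\zeta$. If it is at $y$ at time $t_j$, kill it with probability $\mathbb P(\sigma=t_j\mid\tilde X(t_j)=y,\ \sigma\ge t_j)$. By induction on $j$, the time and place of killing have the law of $(\sigma,\tilde X(\sigma))$. So the closed loop reaches the ball of radius $3\delta$ by time $T$ with probability at least $p-2\epsilon$.

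Consequently there is a $z$ with $\sup_{t\le1}|e^{At}z|\le\delta$ for which this probability, from $x+z$, is at least $p-3\epsilon$. The feedback $\psi(t,y+e^{At}z)$ has the required property. $\Box$

**Theorem 3.3.** *There are constants $c,K$, depending only on $(A,B,C)$, such that the following holds for all $M\ge1$, $\delta>0$ and $K\theta\le T\le1$.*

*(a) For each $|x|\le1$ there is a Lipschitz feedback of amplitude $M$ with*
$$\mathbb P(\tau_\delta>T)\le e^{-cT/G}.$$

*(b) If $G\ge K\theta$, then*
$$\sup_{|x|\le1}\ \inf_u\ \mathbb P(\tau_\delta>T)\ge e^{-KT/G},$$
*where the infimum is over all controls of amplitude $M$.*

**Proof.** (a) Since $M\theta^{b_i+1}\ge1$, the unit ball lies in $K\mathcal C(\theta)$. By Theorem 3.2 and Lemma 3.1, from any $|x|\le1$ some control of amplitude $K_1M$ achieves
$$\mathbb E\int_0^\theta\mathbf 1\{|X|\le K_1\delta\}\,dt\ge c\,\theta\,\pi(1).$$
By Theorem 3.1, applied after the hitting time, the left side is at most $K\,\mathbb P(\tau_{K_1\delta}\le\theta)\int_0^\theta\pi$. Hence
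$$\mathbb P(\tau_{K_1\delta}\le\theta)\ge q:=c_1\theta/G.$$

The part of $X(\theta)$ due to $x$ and to the input lies in $K\mathcal C(\theta)$. Steer it to zero during $[\theta,2\theta]$. Then $X(2\theta)=\int_0^{2\theta}e^{A(2\theta-s)}C\,dW_s$, which lies in the unit ball except with probability $\beta\le Ke^{-c/\theta}$.

Repeat this round of length $2\theta$, giving up if a round ends outside the unit ball. Let $f_j$ be the supremum over $|x|\le1$ of the probability of no success in $j$ rounds. Then $f_j$ is nonincreasing and
$$f_j\le(1-q)f_{j-1}+\beta(1-f_{j-1}).$$
Put $J=\lfloor T/(2\theta)\rfloor$ and $y=e^{-qJ}$. Iteration gives $f_J\le y+J\beta(1-f_J)$. We have $J\le1/\theta$ and $q\le c_1$, so $J\beta\le y$ when $\theta$ and $c_1$ are small. Thus
$$f_J\le\frac{2y}{1+y}\le\sqrt y\le e^{-cT/G}.$$

Lemma 3.3 turns this control into a Lipschitz feedback, at the cost of halving $c$. We have proved (a) with amplitude $KM$ and radius $K\delta$. Applying this to $M/K$ and $\delta/K$ gives the stated form. Here $M/K\ge1$ once the constant in the hypothesis $K\theta\le1$ is large enough.

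(b) Choose $k$ so that $H_k\cap(0,\theta]$ carries at least the fraction $1/(n+1)$ of $\int_0^\theta\pi$. Divide (3.4) by $h$ and integrate over this set. We obtain a control of amplitude $KM$ whose trajectory from $0$ satisfies
$$\mathbb E\int_0^\theta\mathbf 1\{|X|\le K\delta\}\,dt\ge c\,G\,\pi(1). \tag{3.6}$$
Put $K_2=1+e^{\|A\|}$. By linearity, the same control process satisfies (3.6), with a larger $K$, from every point of the ball $U=\{|x|\le K_2\delta\}$.

Take any initial state and any control of amplitude $M$. At the first visit to $U$ during $[\theta,2\theta]$, switch to the control of (3.6). Theorem 3.1, applied to the switched control, yields
$$c\,G\,\pi(1)\,\mathbb P(X\text{ visits }U\text{ during }[\theta,2\theta])\le K\int_\theta^{3\theta}\pi=2K\theta\,\pi(1).$$
Let $E_j$ be the event of a visit to $U$ during $[j\theta,(j+1)\theta]$. The conditional form of the last estimate is
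$$\mathbb P(E_j\mid\mathcal F_{(j-1)\theta})\le\epsilon:=K\theta/G,\qquad j\ge1. \tag{3.7}$$
By the hypothesis on $G$, we may assume $\epsilon\le1/4$.

Let $Q$ be any number larger than the left side in (b). Choose a finite $\delta$-net of the unit ball, and for each of its points a control with $\mathbb P(\tau_\delta>T)\le Q$. Start at $0$ and use zero input until time $\theta$. If $|X(\theta)|\le1$, apply the control of a nearest net point to the subsequent Brownian increments. By linearity, $U$ is then visited during $[\theta,\theta+T]$ with conditional probability at least $1-Q$.

Let $s_j$ be the probability that $|X(\theta)|\le1$ and none of $E_1,\dots,E_j$ occurs, and put $s_{-1}=1$. Since $\theta$ is small, $s_0\ge1/2$. By (3.7),
$$s_{j-1}-s_j\le\epsilon s_{j-2}.$$
Induction gives $s_j\ge(1-2\epsilon)s_{j-1}\ge s_{j-1}/2$. With $J=\lceil T/\theta\rceil$ we conclude that
$$Q\ge s_J/s_0\ge(1-2\epsilon)^J\ge e^{-KT/G}.\qquad\Box$$

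## 4. Domain aiming control

The following is a bounded-input version of the notion introduced in [17].

**Definition 4.1.** System (1.1) is *$(T,p,\delta)$-controllable with amplitude $M$* if, for every $|x|\le1$, some control of amplitude $M$ gives $\mathbb P(\tau_\delta\le T)\ge p$.

**Theorem 4.1.** *There is a constant $M_0\ge1$, and for each $p\in(0,1)$ there are constants $c_p,K_p>0$, such that the following holds for all $M\ge M_0$, $0<\delta\le1/2$ and $0<T\le1$.*

*(a) If $T\ge K_pG(M,\delta)$, then (1.1) is $(T,p,\delta)$-controllable with amplitude $M$, by Lipschitz feedbacks.*

*(b) If (1.1) is $(T,p,\delta)$-controllable with amplitude $M$, then $T\ge c_pG(M,\delta)$.*

**Proof.** Part (a) follows from Theorem 3.3(a), since $G\ge\theta$.

For (b), start from a unit vector $x$ orthogonal to $R_{\mu-1}$. For $t\le T$ and any control of amplitude $M$,
$$\langle x,X(t)\rangle\ge1-KT-KMT^\mu-\Big|\int_0^te^{A(t-s)}C\,dW_s\Big|.$$
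If $T/\theta$ is small, Doob's inequality gives $\mathbb P(\tau_{1/2}\le T)\le KT<p$. Controllability therefore implies $T\ge c_p\theta$.

Let $K$ now be the constant of Theorem 3.3, and put $M_0=1\vee K^\mu$. If $G<K\theta$, we are done. Otherwise apply Theorem 3.3(b) at the time $T'=T\vee K\theta\le1$. It gives $1-p\ge e^{-KT'/G}$. Since $T'\le K_pT$, the claim follows. $\Box$

**Remark 4.1.** For $M\ge M_0$ and $\delta\le1/2$, the optimal truncated mean residence time satisfies
$$\sup_{|x|\le1}\inf_u\mathbb E(\tau_\delta\wedge1)\asymp G\wedge1.$$
For the upper bound, integrate the tail estimate for the strategy of repeated rounds, which does not depend on $T$. The lower bound follows from Theorem 4.1(b) with $p=1/2$.

We next solve for the amplitude. Fix $T\in(0,1]$ and $p\in(0,1)$. Let $M^*(\delta)$ be the infimum of those $M\ge1$ for which (1.1) is $(T,p,\delta)$-controllable with amplitude $M$. For nonempty $J\subset I$, put
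$$\gamma_J=\sum_{i\in J}\gamma_i,\qquad S_J(\delta)=\int_0^1\prod_{i\in J}\frac1{\delta\vee t^{\nu_i}}\,dt.$$

**Theorem 4.2.** *For $0<\delta\le1/2$, with constants depending only on $(A,B,C,T,p)$,*
$$M^*(\delta)\asymp\max_{\emptyset\ne J\subset I}S_J(\delta)^{1/\gamma_J}. \tag{4.1}$$
*In particular, $M^*(\delta)\asymp\delta^{-\alpha}(\log\frac1\delta)^\beta$ with rational $\alpha,\beta\ge0$ independent of $T$ and $p$. The amplitude stays bounded as $\delta\to0$ if and only if*
$$\operatorname{rank}C=1\quad\text{and}\quad\operatorname{Im}AC\subset\operatorname{Im}B+\operatorname{Im}C.$$

**Proof.** The integrand in (2.2) is the maximum of $M^{-\gamma_J}\prod_{i\in J}(\delta\vee t^{\nu_i})^{-1}$ over $J\subset I$, the empty set contributing $1$. Each of these products is at most $1$ for $t\ge\theta$. Hence
$$\max_{J\ne\emptyset}M^{-\gamma_J}S_J-1\le G\le\theta+\sum_{J\ne\emptyset}M^{-\gamma_J}S_J. \tag{4.2}$$
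If $M$ is a large multiple of the right side of (4.1), then $G\le T/K_p$, because $S_J\ge1$. Conversely, if amplitude $M$ suffices, then so does $M\vee M_0$. Theorem 4.1(b) and (4.2) then bound every $M^{-\gamma_J}S_J$ by a constant. This proves (4.1).

The integrand of $S_J$ is a monomial between consecutive points $\delta^{1/\nu_i}$. So $S_J$ is comparable to a rational power of $1/\delta$, possibly times $\log(1/\delta)$.

Finally, $S_J$ is bounded exactly when $\sum_{i\in J}\nu_i<1$. Thus $M^*$ is bounded exactly when $I$ consists of one index, with $a_i=0$. By (2.3) with $k=0$, the number of $i\in I$ with $a_i=j$ is nonincreasing in $j$. It equals $\operatorname{rank}C$ for $j=0$, and it vanishes for $j=1$ exactly when $\operatorname{Im}AC\subset N_1+R_1$. $\Box$

**Example 4.1.** Suppose that $B$ is invertible, as in [17, Theorem 4.2], and that $\operatorname{rank}C=d$. There are $d$ exposed indices, each with $(a_i,b_i)=(0,0)$.

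Next consider a rendezvous with a Brownian target in $\mathbb R^d$ under bounded acceleration:
$$dY=V\,dt+dW,\qquad dV=u\,dt,\qquad X=(Y,V).$$
There are again $d$ exposed indices, now with $(a_i,b_i)=(0,1)$. Formula (4.1) gives Table 1.

*Table 1. Order of the least amplitude $M^*(\delta)$.*

| System | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $B$ invertible | $1$ | $(\log\frac1\delta)^{1/2}$ | $\delta^{-(d-2)/d}$ |
| Rendezvous | $1$ | $(\log\frac1\delta)^{3/2}$ | $\delta^{-3(d-2)/d}$ |

By Theorem 3.1, being in the ball at the prescribed instant $T$ requires amplitudes of order at least $\delta^{-1}$ and $\delta^{-3}$, respectively. The freedom to choose the hitting time therefore saves a power of $\delta$.

**Example 4.2.** Consider the chain
$$dX_1=(X_2+u)\,dt,\qquad dX_2=(X_1+X_3)\,dt,\qquad dX_3=X_2\,dt+dW.$$
Its index pairs are $(2,0),(1,1),(0,2)$. Hence $I=\{2,3\}$, $\gamma_2=3$ and $\gamma_3=1/5$. We find $S_{\{3\}}\asymp1$, $S_{\{2\}}\asymp\delta^{-1/3}$ and $S_{\{2,3\}}\asymp\delta^{-2/3}$. Therefore $M^*(\delta)\asymp\delta^{-5/24}$.

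We turn to the control-affine system
$$dX=\Big(f(X)+\sum_{j=1}^lu_jg_j(X)\Big)dt+\sigma(X)\,dW. \tag{4.3}$$
We assume the following.

(A₁) The coefficients are smooth and bounded together with all their derivatives, and $\sigma\sigma^T$ is uniformly positive definite.

(A₂) The fields $g_j$ and their iterated Lie brackets span $\mathbb R^n$ at every point.

Let $w_i$ be the least $w$ such that the brackets of length at most $w$ span a space of dimension at least $i$ at the origin. For the rest of this section, put $\gamma_i=w_i/(2w_i-1)$ and
$$\alpha=\max_{\emptyset\ne J\subset\{1,\dots,n\}}\frac{(|J|-2)\vee0}{\gamma_J}.$$

**Theorem 4.3.** *Assume (A₁) and (A₂), and fix $x\ne0$, $T>0$ and $a>0$. Then, with the supremum taken over all controls of amplitude $\delta^{-a}$,*
$$\lim_{\delta\to0}\ \sup_u\ \mathbb P(\tau_\delta\le T)=\begin{cases}0,&a<\alpha,\\1,&a>\alpha.\end{cases}$$

**Proof.** Since $\alpha<2$, monotonicity allows us to assume $a<2$. Put $M=\delta^{-a}$ and $\lambda=\log(1/\delta)$. The conditions on $a$ are strict, so constant factors in the amplitude and in the target radius do not matter.

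Let $d(y)$ be the Carnot–Carathéodory distance from $y$ to $0$ for the system
$$\dot y=\sum_ju_jg_j(y). \tag{4.4}$$
We use two standard facts [3, 8]. First, $d$ is finite and continuous. Second, there are privileged coordinates near $0$, in which
$$d(y)\asymp\max_i|y_i|^{1/w_i},\qquad |(g_j)_i(y)|\le K\,d(y)^{w_i-1}. \tag{4.5}$$
After shrinking the chart, extend it to a diffeomorphism of $\mathbb R^n$ that is linear outside a compact set. This change of variables preserves (A₁) and (A₂), so we may assume (4.5).

*Step 1: scales.* Let $t_i=M^{-2\gamma_i}$, which solves $(Mt)^{w_i}=t^{1/2}$. Define
$$\pi(t)=\prod_{i=1}^n\Big(1\wedge\frac\delta{(t\wedge t_i)^{1/2}}\Big),\qquad \mathcal Q(h)=\{y:|y_i|\le h^{1/2}+(Mh)^{w_i}\ \forall i\}.$$
Choose a small $\eta>0$ such that $\eta w_n<a/2$ and $s_0:=\delta^\eta/M$ exceeds $\delta^2$ and every $t_i$. Then choose a large integer $r$, and put
$$N=(s_0/\delta^2)^{1/r},\qquad s_j=s_0N^{-j}\quad(0\le j\le r).$$
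Thus $s_r=\delta^2$. We require $N\le\delta^{-\eta/3}$. The parameters $\eta,r$ stay fixed as $\delta\to0$.

Call a step $(h,h')=(s_j,s_{j+1})$ *regular* if no $t_i$ lies in $[h'N^{-4},hN^4]$. At most $10n$ steps are irregular. In a regular step, call $i$ *exposed* if $t_i>h$, and let $e$ be the number of exposed indices. Then $\pi(h)/\pi(h')=N^{-e/2}$, and
$$(Mh)^{w_i}\le N^{-3/2}h'^{1/2}\ \text{ if $i$ is exposed},\qquad (Mh')^{w_i}\ge N^{3/2}h^{1/2}\ \text{ otherwise}. \tag{4.6}$$
In every step, $N^{-n/2}\le\pi(h)/\pi(h')\le1$.

*Step 2: a pathwise estimate.* Take any control of amplitude $KM$. The martingales
$$\int\sigma(X)\,dW,\qquad \delta^{-\eta/3}\int(\sigma(X)-\sigma(0))\mathbf 1\{|X|\le\delta^{\eta/3}\}\,dW$$
have bounded integrands. Let $\Omega_\delta$ be the event that both oscillate by at most $\lambda h^{1/2}$ on every subinterval of $[0,T+1]$ of length $h\in[\delta^2,1]$. By the exponential martingale inequality and a union bound, $\mathbb P(\Omega_\delta^c)$ decays faster than any power of $\delta$, uniformly in the control and the initial state.

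Work on $\Omega_\delta$, in an interval of length $h\in[\delta^2,s_0]$ containing a time at which $X\in K\mathcal Q(h)$. At that time write $X=y+O(h^{1/2})$ with $d(y)\le KMh$. Continue $y$ in both time directions by (4.4), with the same input. Then $d(y)\le KMh$ throughout the interval. Since $Mh\le1$, Gronwall's inequality gives $|X-y|\le K\lambda h^{1/2}$.

Hence $X\in K\lambda\mathcal Q(h)$ and $|X|\le\delta^{\eta/3}$ throughout the interval. By (4.5), $|(g_j)_i(X)|\le K(Mh)^{w_i-1}+K\lambda h^{1/2}$. For $s,t$ in the interval it follows that
$$\big|X_i(t)-X_i(s)-\big(\sigma(0)(W_t-W_s)\big)_i\big|\le K(Mh)^{w_i}+K\lambda\delta^{\eta/3}h^{1/2}. \tag{4.7}$$
For an exposed index in a regular step, the right side is $o(h'^{1/2})$.

*Step 3: upper occupation bound.* Suppose that $|X(t)|\le K\delta$ and that $\Omega_\delta$ occurs. For every regular step with $h\le t$, Step 2 at the scales $h$ and $h'$ gives
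$$\big|X_i(t-h)+\big(\sigma(0)(W_{t-h'}-W_{t-h})\big)_i\big|\le K\lambda h'^{1/2}\quad\text{for all exposed }i.$$
This event is $\mathcal F_{t-h'}$-measurable. Its conditional probability given $\mathcal F_{t-h}$ is at most $(K\lambda)^nN^{-e/2}$. Multiply these bounds over the steps. Each irregular step, and the rounding of $t$ to a scale $s_j$, loses at most a factor $N^{n/2}$. For small $\delta$ we obtain
$$\mathbb P(|X(t)|\le K\delta)\le N^{K_n}\pi(t),\qquad 0<t\le T+1, \tag{4.8}$$
where $K_n$ depends only on $n$.

*Step 4: lower occupation bound.* By backward induction on $j$, we construct controls of amplitude $K_0M$ from every point of $\mathcal Q(s_j)$ such that
$$\mathbb E\int_0^{s_j}\mathbf 1\{|X|\le K_0\delta\}\,dt\ge m_j\,s_j\,\pi(s_j).$$
At each scale $h=s_j$, write the initial state as $y+O(h^{1/2})$ with $d(y)\le KMh$. Begin with an input, chosen measurably in $y$, that steers $y$ to zero under (4.4) in time $h/4$. By the Gronwall and Doob inequalities, $|X(h/4)|\le K_0h^{1/2}$ with probability at least $1/2$. If the input is then switched off, the same bound holds on all of $[h/4,h]$ with probability at least $1/2$. This gives $m_r\ge c$.

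In an irregular step, use zero input during $[h/4,h/2]$. The Gaussian lower bound for uniformly elliptic transition densities gives $|X(h/2)|\le h'^{1/2}$ with probability at least $cN^{-n/2}$. In that case run the control for the scale $h'$. We may thus take $m_j=cN^{-n/2-1}m_{j+1}$.

In a regular step, divide the time after $h/4$ into periods of length $2h'$. If a period starts in $\mathcal Q(h')$, run the control for the scale $h'$ during its first half. During the second half, replay that input backwards with the opposite sign. In all other periods use zero input.

The flow of (4.4) over each period is the identity. So on $\Omega_\delta$ each period changes $X$ by at most $K\lambda h'^{1/2}$. If also $|X(h/4)|\le K_0h^{1/2}$, then $|X|\le K\lambda N^{1/2}h^{1/2}$ at the start of every period. By (4.6), the unexposed coordinates then satisfy the bounds defining $\mathcal Q(h')$.

By (4.7), the exposed coordinates follow a nondegenerate Brownian motion up to an error $o(h'^{1/2})$. Hence each of the at least $cN$ periods in $[h/2,h]$ starts in $\mathcal Q(h')$ with probability at least $cN^{-e/2}$. We may thus take $m_j=c\,m_{j+1}$.

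Altogether, $m_0\ge N^{-K_n}$ for small $\delta$, after enlarging $K_n$.

*Step 5: the case $a<\alpha$.* For some $J$ and some $\kappa>0$, we have $\pi(1)\le\delta^{|J|}M^{\gamma_J}=\delta^{2+\kappa}$. Since $x\ne0$ and $Ms_0\to0$, the probability of $\{\tau_\delta\le s_0\}$ tends to zero uniformly in the control.

Switch the input off at $\tau_\delta$. The conditional expected time spent in $\{|y|\le2\delta\}$ during the next $\delta^2$ units of time is at least $c\delta^2$. By (4.8),
$$\mathbb P(s_0<\tau_\delta\le T)\le K(T+1)N^{K_n}\delta^\kappa.$$
This tends to zero if $r$ is large enough.

*Step 6: the case $a>\alpha$.* As in (4.2),
$$\frac1{\pi(1)}\int_0^{s_0}\pi\le s_0+K\lambda\sum_{J\ne\emptyset}M^{-\gamma_J}\delta^{-((|J|-2)\vee0)}\le\delta^\kappa,$$
where $\kappa>0$ does not depend on $\eta$ or $r$. Combine Step 4 with (4.8), applied after the hitting time. From every point of $\mathcal Q(s_0)$ we get
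$$\mathbb P(\tau_{K_0\delta}\le s_0)\ge N^{-2K_n}s_0\delta^{-\kappa}\ge\delta^{-\kappa/3}/M,$$
provided that $\eta$ is small and $r$ is large.

Under (4.4), every point of the ball $\{|y|\le|x|+1\}$ can be steered to zero in time $K_x/M$. Under (4.3) and on $\Omega_\delta$, the same input leaves an error of at most $K_x\lambda M^{-1/2}\le\delta^{\eta w_n}$, so it ends in $\mathcal Q(s_0)$. The subsequent attempt of length $s_0$ ends inside the same ball, by Step 2.

Thus at least $c_{x,T}M$ attempts fit into $[0,T]$. The probability that all of them fail is at most $\exp(-c_{x,T}\delta^{-\kappa/3})+o(1)$, which tends to zero. $\Box$

**Example 4.3.** A unicycle has control fields $g_1=(\cos x_3,\sin x_3,0)$ and $g_2=(0,0,1)$, with weights $(1,1,2)$. For any drift and noise satisfying (A₁), the critical speed for reaching a given position and heading to precision $\delta$ is $\delta^{-3/8+o(1)}$. For a fully actuated system in $\mathbb R^3$, the exponent is $1/3$.

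## 5. Conclusion

For controllable linear systems with additive noise and bounded input, domain aiming at a ball has been characterized, up to a constant factor and in the range of Theorem 4.1, by comparing the available time with the integral $G$. The least amplitude is determined, up to constants, by the relative position of the two Kalman flags. For bracket-generating systems satisfying (A₁), the critical exponent is determined by the bracket weights at the target.

We have not identified the asymptotic constants, and the nonlinear theorem gives only the exponent and uses controls with memory. Targets that constrain only part of the state, and inputs that enter the diffusion coefficient, are not covered.
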